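# The Cost of Repairing Entailments in Separation Logic of Bounded Tree Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entailment is decidable in $\mathrm{SLRD}_{btw}$, the fragment of Separation Logic whose recursive definitions are progressing, connected and established. We ask how far from valid an entailment $\varphi\models\psi$ of this fragment can be. For satisfiable $\psi$, how many cells must be changed, in the worst case, to turn a model of $\varphi$ with at most $n$ cells into a model of $\psi$? The answer depends on *hubs*, the locations that receive arbitrarily many pointers. If the models of $\psi$ have a bounded number of hubs, the cost is either $O(1)$ or $\Theta(n)$, and one can decide which. This problem is 2EXPTIME-complete for every fixed bound on the number of hubs. Without such a bound, the cost can be $\Theta(\log n)$, or $\Theta(n^{1/d})$ for any integer $d\ge 2$, and its boundedness is undecidable. It is then also undecidable whether some loop-free program has precondition $\varphi$ and postcondition $\psi$.

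## 1 Introduction

Separation Logic [14] specifies linked data structures by recursive predicates, and reduces the correctness of annotated programs to entailments between such specifications. Iosif, Rogalewicz and Simacek [10] isolated a large fragment, $\mathrm{SLRD}_{btw}$, in which entailment is decidable. Its formulae can be translated into Monadic Second Order Logic (MSO), and their models have bounded tree width. The entailment problem is now known to be 2EXPTIME-complete [5, 11], and the upper bound has been extended to larger fragments [6, 7].

These procedures give the same answer for all invalid entailments, although some are much closer to being valid than others. Figure 1 shows the trees with linked leaves from [10], and the lists whose cells point to their head. A heap made of two such trees becomes a single tree after a change of four cells: allocate a root, set two parent pointers and join the leaf lists. Merging two lists with head pointers requires rewriting a constant fraction of the heap, in the worst case.

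$$
\begin{array}{rcl}
tll(x,p,ll,lr)&::=&x\mapsto(nil,nil,p,lr)\wedge x=ll\\
&\mid&\exists l,r,z.\ x\mapsto(l,r,p,nil)*tll(l,x,ll,z)*tll(r,x,z,lr)\\[1mm]
hl(x,hd)&::=&x\mapsto(nil,hd)\ \mid\ \exists y.\ x\mapsto(y,hd)*hl(y,hd)
\end{array}
$$

**Fig. 1.** Trees with linked leaves, and lists with head pointers.

We study the *repair cost* $D_{\varphi,\psi}(n)$. It is the worst-case number of cells that must be allocated, freed or overwritten to turn a model of $\varphi$ with at most $n$ cells into a model of $\psi$. Which growth rates are possible, and can one decide whether the cost is bounded?

For each fixed $N$, the inequality $D_{\varphi,\psi}\le N$ can be checked by the method of [10]. The difficulty is that no $N$ is given, and that a few pointer updates can rearrange arbitrarily large parts of a heap. It turns out that tree width does not settle the question. What matters is the number of *hubs*, such as the head of a list $hl$, whose in-degree can be arbitrarily large. For $\mathrm{SLRD}_{btw}$ formulae $\varphi$ and $\psi$, with $\psi$ satisfiable, we prove the following.

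1. If the models of $\psi$ have at most $k$ hubs, then the repair cost is bounded or linear, with no further assumption on $\varphi$. One can decide which in time doubly exponential in $|\varphi|+|\psi|+k$, and the problem is 2EXPTIME-hard already for $k=0$ (Theorems 2 and 3).
2. In general, boundedness is undecidable, even for a fixed $\varphi$. So is the existence of a loop-free program leading from $\varphi$ to $\psi$ (Theorem 4).
3. In general, the rates $\Theta(\log n)$ and $\Theta(n^{1/d})$, for every integer $d\geq 2$, also occur (Theorem 5).

For the first result, we cut unfolding trees into boundedly many loops and glue the loops back in a different order, which is cheap when few pointers cross each cut. For the other two, we use hubs to store a word that is expensive to alter, while the tree that parses the word remains cheap to rebuild.

**Related Work.** Bounded repair was studied for regular word languages by Benedikt, Puppis and Riveros [1], and for regular tree languages by Bourhis, Puppis, Riveros and Staworko [2]. It is decidable in both cases. The form of our criterion (Lemma 6), in which the cycles of one automaton must be covered by those of the other, comes from these papers. Their edit operations cannot move a large factor at unit cost, and their objects have no sharing. Edit distance *with moves* is closer to pointer updates. It is used by Fischer, Magniez and de Rougemont [8] for approximate equivalence of word and tree languages, and our realizable sets play the role of their compatible sets of loops.

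In Separation Logic, our normal form follows the normalization of Echenim, Iosif and Peltier [6], whose entailment algorithm we use as a subroutine. Our hardness proof adapts their reduction [5]. The polynomial rates are built from a variant of Simon's hierarchy of distance automata [15], and the undecidability proof uses Hartmanis's observation that invalid computations are context-free [9]. Repair of individual heaps [4] and synthesis from Separation Logic specifications [13] have been studied with practical aims. To our knowledge, the worst-case repair cost between recursive predicates has not been considered.

## 2 Preliminaries

**Heaps and Distances.** Let $Loc$ be an infinite set of locations, with a distinguished element $null$. A *heap* $h$ is a finite partial map from $Loc\setminus\{null\}$ to non-empty tuples of locations. The elements of $dom(h)$ are its *cells*, and the components of $h(\ell)$ are the *fields* of $\ell$. In each set of heaps considered below, the tuples have bounded length.

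The *distance* $d(h,h')$ is the number of locations at which $h$ and $h'$ differ, including those where only one of them is defined. For sets of heaps $L$ and $M\ne\emptyset$, let
$$
d(h,M)=\min_{h'\in M}d(h,h'),\qquad D_{L,M}(n)=\max\{d(h,M)\mid h\in L,\ |dom(h)|\le n\},
$$
where $\max\emptyset=0$. One can always free every cell and build a fixed element of $M$, so $D_{L,M}(n)\le n+O(1)$.

The *in-degree* of a location is the number of fields that point to it.

**Definition 1.** The *hub number* $hub(L)$ is the least $k$ for which there is a constant $c$ such that every heap in $L$ has at most $k$ non-null locations of in-degree greater than $c$. If there is no such $k$, then $hub(L)=\infty$.

Two sets are *close* if, for some constant $e$, every heap of either set is at distance at most $e$ from a heap of the other. Close sets have the same hub number. If $L,M$ are close to $L',M'$ respectively, then $D_{L,M}(n)\le D_{L',M'}(n+e)+2e$ for some $e$, and symmetrically. Hence passing to close sets preserves both boundedness and linear growth.

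**Recursive Definitions.** We use the conditions of [10] in their now customary form. A *system* is a finite set of rules
$$
P(x_1,\dots,x_k)\ ::=\ \exists\mathbf z.\ x_1\mapsto(\mathbf v)*Q_1(\mathbf y_1)*\dots*Q_j(\mathbf y_j)\wedge\Pi .
$$
The atoms $Q_i(\mathbf y_i)$ are the *calls* of the rule, and the *pure part* $\Pi$ is a conjunction of equalities and disequalities. That each rule allocates exactly $x_1$ is the *progress* condition. The other two conditions are as follows.

- *Connectivity:* the first argument of every call occurs in $\mathbf v$, up to the equalities of $\Pi$.
- *Establishment:* in every unfolding tree, each existential variable of a rule is linked to an allocated variable by a chain of equalities, which come from pure parts and from parameter passing.

A *formula* is an existentially quantified separating conjunction of points-to atoms and calls, with a pure part, over a system that satisfies the three conditions. Its size includes the size of the system. The semantics is the strict one of [10].

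**The Repair Problem.** Let $[\![\varphi]\!]$ be the set of heaps of the models of $\varphi$. We ignore stores, since reassigning the program variables has constant cost. We write $hub(\varphi)$ for $hub([\![\varphi]\!])$ and $D_{\varphi,\psi}$ for $D_{[\![\varphi]\!],[\![\psi]\!]}$. If $\varphi\models\psi$, then $D_{\varphi,\psi}=0$. The *bounded repair problem* asks, given $\varphi$ and a satisfiable $\psi$, whether $D_{\varphi,\psi}$ is bounded.

*Example.* Lists, doubly-linked lists, trees and $tll$ have hub number $0$. The formulae $hl(u,u)$ and $hl(u,u)*hl(v,v)$ have hub numbers $1$ and $2$. A list of arbitrarily many lists with head pointers has hub number $\infty$. ∎

**Proposition 1.** *Given $\varphi$, a satisfiable $\psi$ and an integer $N$, it is decidable whether $D_{\varphi,\psi}(n)\le N$ for all $n$.*

Thus bounded repair is recursively enumerable, and the least bound is computable whenever a bound exists. All proofs are given in Appendix A. Our complexity bound uses the following known result, which does not require establishment.

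**Theorem 1** (special case of [6, Theorem 32] and its complexity analysis)**.** *Consider progressing and connected rules, which may mention constants, and closed symbolic heaps $\theta_0,\dots,\theta_q$, with $\theta_0$ quantifier-free. Assume that no equality or disequality occurs, and that all points-to atoms have the same length. Let $s$ be the total size, and let $W$ bound the number of constants and the size of each rule and each $\theta_i$. Then $\theta_0\models\theta_1\vee\dots\vee\theta_q$ is decidable in time $2^{2^{\mathrm{poly}(W,\log s)}}$.*

## 3 Decidability of Bounded Repair for Finite Hub Numbers

We first replace each formula by a system that defines a close set of heaps and in which all cells have bounded in-degree. We then compare the loops of the two systems. Throughout this section, $b\ge1$ bounds the numbers of variables, fields and calls in any rule of the systems at hand.

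### 3.1 Clean Systems

**Definition 2.** A *clean system* $G$ has a finite set $C_G\ni nil$ of *constants*, which occur only as fields, and a unary start predicate, which is never called. Its rules have no pure part and satisfy the following.

1. The arguments of each call are pairwise distinct variables, and the first of them occurs as a field.
2. Each predicate has a set of *owned* positions, including the first. In every rule, the set of existential variables and owned parameters is the disjoint union of $\{x_1\}$ and the sets of owned arguments of the calls.

A *fragment* is a non-empty finite tree labeled by rules, in which every call is either expanded by a child or left as a *hole*. The predicate of a node is the one defined by its rule. A *derivation* is a fragment without holes whose root has the start predicate.

The *variables* of a fragment are obtained by identifying arguments with parameters along its edges. By (1), distinct variables of a rule are never identified, and the nodes where a variable occurs are connected. Hence a connected set of nodes is again a fragment, and its variables remain distinct in the larger one. By (2), ownership of a variable is handed down along a single path, which ends at a hole or at the node that allocates it. So no variable is allocated twice. The unallocated variables, called *outer*, are parameters of the root or arguments of holes. A derivation has no outer variables.

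An *interpretation* is an injection $\kappa:C_G\to Loc$ with $\kappa(nil)=null$. Let $\eta$ map the variables of a fragment to locations, injectively on the allocated ones. The heap obtained by evaluating the points-to atoms under $\eta$ and $\kappa$ is a *$\kappa$-instance* of the fragment. It is *generic* if $\eta\cup\kappa$ is injective. We identify the nodes of a fragment with the cells of its instance. Let $L(G)$ be the set of generic instances of derivations, under all interpretations.

**Lemma 1.** *From a formula $\varphi$ one can compute in exponential time a clean system $G$, with $C_G=\{nil\}$ and rules of polynomial length, such that $L(G)$ is close to $[\![\varphi]\!]$.*

A *loop at $P$* is a fragment whose root has predicate $P$ and which has exactly one hole, a call to $P$. It has at most $2b$ outer variables. Inserting a loop at $P$ into a derivation, just above a node with predicate $P$, gives another derivation.

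### 3.2 Naming the Hubs

Position $i$ of $P$ is *hot* if, in some loop at $P$, the $i$-th parameter of the root is the $i$-th argument of the hole and occurs as a field. A variable of a derivation is *hot* if it is a parameter in a hot position at some node. For instance, the position of $hd$ in $hl$ is hot.

**Lemma 2.** *Let $G$ be clean, with $C_G=\{nil\}$.*

1. *There is a constant that bounds the in-degree of every non-hot variable, in every derivation.*
2. *If some derivation has $k$ hot variables, then for every $m\ge 1$ there is a derivation with $O(m)$ nodes in which $k$ variables have in-degree at least $m$.*

*Consequently, $hub(L(G))$ is the supremum of the numbers of hot variables in derivations, and the hub number of a formula is computable in exponential time.*

A clean system is *thin* if the variables of its derivations have bounded in-degree. Its constants may have any in-degree. Finitely many hubs can be turned into constants at bounded cost.

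**Lemma 3.** *Let $G$ be clean, with $C_G=\{nil\}$ and $hub(L(G))\le k$. In time $\mathrm{poly}(|G|)\cdot2^{\mathrm{poly}(b,k)}$ one can compute a thin system $G'$, with $k+1$ constants and rules of the same length, such that $L(G')$ is close to $L(G)$.*

### 3.3 Cutting and Gluing Loops

A set of predicates is *realizable* if it is the set of predicates of the nodes of some derivation. In the next two lemmas, the constants hidden by $O(\cdot)$ depend only on the system.

**Lemma 4.** *In a clean system, every fragment with $r$ holes can be partitioned into $O(r+1)$ loops and single nodes.*

**Lemma 5.** *Let $H$ be thin, $U$ a realizable set and $\kappa$ an interpretation. Let $h$ be a heap in which no value of $\kappa$ is allocated. If $h$ is the disjoint union of $e$ cells and of $q$ heaps that are $\kappa$-instances of loops at predicates of $U$, then $d(h,L(H))\le e+O(q+1)$.*

Now fix two thin systems $G$ and $H$, and let $r=2b+|C_G|+1$. A *matching* is a partial injection $\mu:C_H\rightharpoonup C_G$ with $\mu(nil)=nil$. For a set $U$ of predicates of $H$, a *$(U,\mu)$-fragment* is a fragment of $H$ whose nodes have predicates in $U$ and mention only constants in $dom(\mu)$.

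**Definition 3.** A loop of $G$ is *$(U,\mu)$-covered* if its generic $\kappa$-instance is a disjoint union of at most $r$ instances of $(U,\mu)$-fragments, each with at most $r$ holes. In these instances, a constant $\alpha$ of $H$ is read as $\kappa(\mu(\alpha))$.

All generic instances of a loop are isomorphic, so the choice of instance does not matter.

**Lemma 6.** *Let $G$ and $H$ be thin, with $L(H)\neq\emptyset$. Consider the following condition.*

> $(\ast)$ *For every realizable set $V$ of $G$, there are a realizable set $U$ of $H$ and a matching $\mu$ such that every loop of $G$ at a predicate of $V$ is $(U,\mu)$-covered.*

*If $(\ast)$ holds, then $D_{L(G),L(H)}$ is bounded. Otherwise it is $\Omega(n)$.*

*Example.* Let $G$ describe the lists with labels in $a^+b^+$. If $H$ describes $b^+a^+$, then $(\ast)$ holds, and indeed two pointer updates exchange the two halves. If $H$ describes $a^+\cup b^+$, then long runs of $a$ are covered by one realizable set, and long runs of $b$ by another. No realizable set covers both, so the cost is linear. ∎

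### 3.4 Deciding the Criterion

Condition $(\ast)$ refers to infinitely many loops, but all loops at one predicate can be tested by a single entailment.

**Lemma 7.** *Condition $(\ast)$ is decidable in time $2^{2^{\mathrm{poly}(W,\log s)}}$, where $s=|G|+|H|$ and $W=b+|C_G|+|C_H|$.*

Together, these lemmas give the main result of this section.

**Theorem 2.** *Let $\varphi$ and $\psi$ be $\mathrm{SLRD}_{btw}$ formulae, with $\psi$ satisfiable and $hub(\psi)=k<\infty$. Then $D_{\varphi,\psi}$ is either bounded or $\Theta(n)$. Which case holds is decidable in time $2^{2^{\mathrm{poly}(|\varphi|+|\psi|+k)}}$.*

**Theorem 3.** *Bounded repair is 2EXPTIME-hard, even if both formulae have hub number $0$.*

## 4 Undecidability of Bounded Repair in $\mathrm{SLRD}_{btw}$

We now drop the bound on the number of hubs. For a label $a$ from a finite set, $x\mapsto_a(\mathbf v)$ denotes a cell with fields $\mathbf v$, followed by a fixed number of fields that spell $a$ in binary, using $nil$ and $x$ as the two digits.

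### 4.1 Fenced Trees

Let $\Sigma$ be an alphabet, and let $\bot\notin\Sigma$ be an extra letter. For $a\in\Sigma\cup\{\bot\}$, a *bucket* with letter $a$ is a non-empty list of *entries*, all pointing to the same two *fences* $l$ and $r$:
$$
B_a(x,l,r)\ ::=\ x\mapsto_a(nil,l,r)\ \mid\ \exists y.\ x\mapsto_a(y,l,r)*B_a(y,l,r).
$$

A *fenced tree* is a full binary tree whose inner nodes are black or red and whose leaves are buckets, with fences determined as follows. Suppose there are $k$ buckets. Let $v_1,\dots,v_{k-1}$ be the inner nodes in infix order, and let $v_0=v_k=null$. Then the $i$-th bucket from the left has fences $v_{i-1}$ and $v_i$. The letters of the buckets, read from left to right, form the *word* of the tree.

For a finite automaton, we introduce a predicate $C_q$ for each state $q$. Each transition $q\xrightarrow{a}q'$ gives the rule
$$
C_q(x,l,r)\ ::=\ \exists y,z.\ x\mapsto_{black}(y,z,nil)*B_a(y,l,x)*C_{q'}(z,x,r).
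$$
If $q'$ is final, then $C_q$ also receives the two rules of $B_a$. For the initial state $q_0$, the predicate $C_{q_0}$ describes the black, right-leaning trees whose word is accepted. We call these trees *combs*. Let $\varphi_\Sigma$ be $C_{q_0}(root,nil,nil)$, for an automaton that accepts $\Sigma^+$.

The consequent depends on a context-free language $K\subseteq\Gamma^+$ and on a substitution $\sigma$ that maps each $\gamma\in\Gamma$ to a regular subset of $\Sigma^+$. For $w\in\Sigma^+$, let
$$
f(w)=\min\{\,|u| \mid u\in K,\ w\in\sigma(u)\},
$$
where $\min\emptyset=\infty$. Add a letter $\gamma_\bot$, and let $\sigma(\gamma_\bot)$ be the set of words over $\Sigma\cup\{\bot\}$ that contain $\bot$. Take a grammar for $K\cup\{\gamma_\bot\}$ in Chomsky normal form, with axiom $S$. Each production $A\to A_1A_2$ gives the rule
$$
A(x,l,r)\ ::=\ \exists y,z.\ x\mapsto_{red}(y,z,nil)*A_1(y,l,x)*A_2(z,x,r).
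$$
For each production $A\to\gamma$, the predicate $A$ receives the rules of the initial comb predicate for $\sigma(\gamma)$. Let $\psi_{K,\sigma}$ be $S(root,nil,nil)$.

All these rules are progressing, connected and established. A model of $\psi_{K,\sigma}$ is a fenced tree whose red nodes form a parse tree of some $u\in K\cup\{\gamma_\bot\}$, with a comb over $\sigma(\gamma)$ in place of each letter $\gamma$. It has $|u|-1$ red nodes, and its word belongs to $\sigma(u)$.

Rebuilding the tree without changing the infix order leaves every entry intact. Changing the word, on the other hand, requires rewriting a whole bucket.

**Lemma 8.** *Let $h\in[\![\varphi_\Sigma]\!]$ have word $w$, and let its smallest bucket have $m$ entries. Then*
$$
\min(m,\ f(w)-1)\ \le\ d(h,[\![\psi_{K,\sigma}]\!])\ \le\ \min(m,\ 2f(w)).
$$

Let $len(N)$ be the least length of a word $w$ with $f(w)\ge N$, and let $D=D_{\varphi_\Sigma,\psi_{K,\sigma}}$. For $N\geq1$, Lemma 8 gives
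$$
n\ge(N+1)\,len(N)\ \Rightarrow\ D(n)\ge N-1,\qquad\quad D(n)\ge2N\ \Rightarrow\ n\ge N\,len(N).\tag{1}
$$
For the first implication, take a shortest word with $f(w)\ge N$ and buckets of size $N$. For the second, a model at distance at least $2N$ has $f(w)\ge N$ and at least $N$ entries in each bucket.

### 4.2 Undecidability and Intermediate Costs

A *loop-free program* is built from assignments, field reads and writes, allocation, deallocation and conditionals on equality. It *leads from $\varphi$ to $\psi$* if, started in any model of $\varphi$, it ends without fault in a model of $\psi$. If such a program exists, then $D_{\varphi,\psi}$ is bounded.

**Theorem 4.** *There is a fixed $\mathrm{SLRD}_{btw}$ formula $\varphi$ such that, from a two-counter machine $M$, one can compute a satisfiable $\mathrm{SLRD}_{btw}$ formula $\psi_M$ with the following properties.*

1. *If $M$ halts, then some loop-free program leads from $\varphi$ to $\psi_M$.*
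2. *If $M$ does not halt, then $D_{\varphi,\psi_M}(n)=\Theta(\sqrt n)$.*

*Hence bounded repair is $\Sigma^0_1$-complete, and the existence of a loop-free program is undecidable. Both statements hold for rules with three parameters, six fields and no pure part.*

Other choices of $K$ and $\sigma$ give other rates.

**Theorem 5.** *For every integer $d\ge2$, there are $\mathrm{SLRD}_{btw}$ formulae with $D_{\varphi,\psi}(n)=\Theta(n^{1/d})$. There are also such formulae with $D_{\varphi,\psi}(n)=\Theta(\log n)$.*

## 5 Conclusions and Future Work

When the consequent has a finite hub number, an entailment of $\mathrm{SLRD}_{btw}$ either holds up to a constant number of updates or, in the worst case, fails on a constant fraction of the heap. For a fixed hub number, telling these cases apart has the same complexity as entailment. With unboundedly many hubs, both the dichotomy and decidability are lost, although all models still have bounded tree width.

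We do not know the full set of possible growth rates. Our negative results also use buckets that tie two hubs together. We leave open whether bounded repair is decidable for structures such as lists of lists with head pointers, where the hubs are many but are not tied in this way.

## A Missing Proofs

**Proof of Proposition 1:** By [10, Theorems 2 and 3], the tree width of the models of $\varphi$ has a computable bound, and $[\![\varphi]\!]$ and $[\![\psi]\!]$ are effectively MSO-definable. A change of at most $N$ cells is described by boundedly many first-order variables, for the locations and their new fields, and by a finite disjunction over the new tuple lengths, with length $0$ for a freed cell. Quantify these variables, and substitute the modified edge relations into the MSO formula for $\psi$. The result defines $\{h\mid d(h,[\![\psi]\!])\le N\}$. Inclusion of $[\![\varphi]\!]$ in this set is decidable, because MSO satisfiability is decidable on states of bounded tree width [10, Theorem 1]. ∎

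**Proof of Lemma 1:** Let $T$ consist of the program variables of $\varphi$ other than $nil$ and its top-level existential variables. Replace each points-to atom of $\varphi$ by a call to a predicate with one rule. Make $\varphi$ the body of a rule for a start predicate $Start(x)$, which quantifies $T$ and allocates $x\mapsto(T,nil)$. For every subset of $T$, add a variant of this rule that also allocates, by further calls, a dummy cell with the single field $nil$ at each variable of the subset. Pass $T$ as additional parameters to every called predicate.

Consider a model of $\varphi$, with unfolding trees and a valuation that witness it. Put $x$ at a fresh location, and add a dummy cell at each unallocated non-null value of $T$. This adds at most $|T|+1$ cells, and gives an unfolding tree of $Start$ in which every non-null value of a variable is allocated. We claim:

> (†) For each non-null location $\ell$, the nodes that have a variable of value $\ell$ are connected, and $\ell$ is passed as an argument along each edge between them.

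This is clear for the values of $T$ and $x$. A variable with any other non-null value $\ell$ originates from an existential variable of an original rule. By establishment, a chain of equalities links it to an allocated variable, which must belong to the unique node that allocates $\ell$. The chain moves between nodes only by parameter passing. This proves (†).

A *type* for $P$ is an equivalence relation on its parameters and $nil$, together with a set of classes marked as owned. The predicates of $G$ are the pairs of a predicate and a type. Such a pair has one parameter for each class other than that of $nil$, with the class of $x_1$ first.

To obtain the rules of $G$, take a rule and choose an equivalence relation on its variables and $nil$ that satisfies the pure part. In a start rule, $x$ must be alone in its class. Choose types for the defined predicate and for the calls that agree with this relation. Replace each class by one variable, or by $nil$, and drop the pure part. Keep the result if it satisfies Definition 2. There are exponentially many choices.

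In the extended model above, annotate each node with the equalities that actually hold there. Mark a parameter as owned if its value is allocated at or below the node. By (†), a non-null class without parameters is also allocated at or below the node. Again by (†), the value of a variable of the node is an argument of any call below which it is allocated. Since each location is allocated once, condition (2) holds. We thus obtain a derivation of $G$, and by (†) the extended model is a generic instance of it.

Conversely, a generic instance of a derivation gives distinct locations to distinct classes, so it satisfies all the pure parts. Removing $x$ and the dummy cells leaves a model of $\varphi$. ∎

**Proof of Lemma 2:** (1) Fix a variable $v$ of a derivation. For a node $p$, let $\nu(p)$ be the number of nodes at or below $p$ that point to $v$. Suppose that $v$ occurs at $p$ and $\nu(p)\ge2$. Descend from $p$, always to a child with the largest $\nu$, until the value drops. We reach a node $q$ with
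$$
\nu(p)>\nu(q)\ge(\nu(p)-1)/b\ge\nu(p)/(2b).
$$
Since $\nu(q)>0$, the variable $v$ is a parameter of $q$.

Let $N$ be the number of pairs of a predicate and a position. If at least $(2b)^{N+1}$ nodes point to $v$, we can repeat this step $N+1$ times, starting at the topmost occurrence of $v$. Two of the nodes reached, $q$ above $q'$, have the same predicate and carry $v$ in the same position. The subtree at $q$ minus the subtree at $q'$ is a loop, and it contains a pointer to $v$. So $v$ is hot. A non-hot variable therefore has in-degree less than $b(2b)^{N+1}$.

(2) A loop defines a partial injection on positions, which maps $i$ to $j$ if the $i$-th parameter of the root is the $j$-th argument of the hole. Stacking loops composes these maps, and every partial injection of a finite set has a positive power that is a partial identity. So each hot position has a witnessing loop whose map is a partial identity.

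For each of the hot variables $v_1,\dots,v_k$, choose a node at which it is in a hot position, and insert $m$ copies of such a loop above that node. The variable that passes through these copies in this position has in-degree at least $m$.

The $k$ variables so obtained are distinct. Indeed, a variable can cross an inserted loop only by keeping its position. If two of them were identified, deleting the inserted loops would give a chain of identifications between two of the $v_i$ in the original derivation.

The formula for $hub(L(G))$ follows from (1) and (2). To compute the hub number of a formula, apply Lemma 1. The hot positions are found by reachability among pairs of a predicate and a position, after computing which predicates have a complete unfolding and which parameters can occur as a field in one. Next, annotate each predicate with the set of its parameters that are in a hot position at or below the node. Give each annotated rule a weight, namely its number of hot existential variables. The hub number is the supremum of the weights of derivations. It is infinite exactly when some derivation contains a loop of positive weight. Otherwise it is attained at height at most the number of predicates. In both cases it is computable in time polynomial in the annotated system. ∎

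**Proof of Lemma 3:** Annotate derivations by giving distinct names from $\{\alpha_1,\dots,\alpha_k\}$ to some existential variables. An annotated predicate records the names of its parameters and the set of names introduced at or below the node. The rules ensure that each name is introduced at most once. The start predicate needs no annotation. Keep only the annotated predicates whose hot positions are all named. By Lemma 2, every derivation of $G$ has at most $k$ hot variables, so it has an annotation of this kind.

Now replace every field that is a named variable by its name, regarded as a constant. As an exception, keep one occurrence of the first argument of each call. The result $G'$ is clean. Its named variables have in-degree at most $1$, and its other variables are not hot in $G$. Hence $G'$ is thin.

Given a generic instance of a derivation of $G$, move each named cell to a fresh location, and redirect one pointer of its parent. Let the old location be the value of the corresponding constant. This changes at most $3k$ locations and gives a generic instance of the corresponding derivation of $G'$. Every generic instance of the latter arises in this way. ∎

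**Proof of Lemma 4:** For a fragment without holes, we use induction on the number of predicates that occur in it. Let $p$ be a deepest node with the predicate of the root. The nodes outside the subtree at $p$, if there are any, form a loop. We take $p$ as a single node. Each of the at most $b$ subtrees below $p$ uses fewer predicates.

For a fragment with one hole, we use induction on the number of predicates on the path from the root to the hole. Let $p$ be the lowest node of this path with the predicate of the root. Again we split off a loop and the node $p$. At most one subtree below $p$ contains the hole, and its path uses fewer predicates. The other subtrees have no hole.

For $r\ge2$ holes, remove the nodes at which two different calls lead to holes. There are at most $r-1$ such nodes. What remains consists of at most $1+b(r-1)$ fragments, each with at most one hole. ∎

**Proof of Lemma 5:** Fix a derivation $t_U$ whose set of predicates is $U$. Insert each of the $q$ loops above a node with the appropriate predicate, obtaining a derivation $t$. Let $h'$ be the generic $\kappa$-instance of $t$ in which the nodes of the loops keep their locations from $h$, and the nodes of $t_U$ get fresh locations.

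A cell of a loop has the same contents in $h$ and $h'$, unless one of its fields is an outer variable of that loop. Each loop has at most $2b$ outer variables. Since $H$ is thin, each of them has in-degree at most a constant $c$ in $t$. Hence $d(h,h')\le e+|t_U|+2bcq$. ∎

**Proof of Lemma 6:** *Suppose that $(\ast)$ holds.* Let $h$ be a generic $\kappa$-instance of a derivation of $G$ with set of predicates $V$, and take $U$ and $\mu$ from $(\ast)$.

By Lemma 4, $h$ consists of $O(1)$ single cells and $O(1)$ generic instances of loops at predicates of $V$. Each of these loops is covered by at most $r$ fragments of $H$, with at most $r$ holes each. By Lemma 4 for $H$, the heap $h$ therefore consists of $O(1)$ single cells and $O(1)$ instances of loops of $H$ at predicates of $U$. Extend $\kappa\circ\mu$ to $C_H$ by fresh locations. No value of this interpretation is allocated in $h$, so Lemma 5 gives $d(h,L(H))=O(1)$.

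*Suppose that $(\ast)$ fails for $V$.* For each of the finitely many pairs $(U,\mu)$ with $U$ realizable, choose a loop $\lambda_{U,\mu}$ at a predicate of $V$ that is not $(U,\mu)$-covered. Insert $m$ copies of each of these loops into a fixed derivation with set of predicates $V$. Let $h$ be a generic $\kappa$-instance of the result. It has $O(m)$ cells.

Let $h'$ be a generic $\kappa'$-instance of a derivation $t'$ of $H$, and put $\delta=d(h,h')$. Let $U$ be the set of predicates of $t'$, and define $\mu(\alpha)=\beta$ whenever $\kappa'(\alpha)=\kappa(\beta)$. Let $c$ bound the in-degree of the variables in derivations of $G$. Call a location *changed* if $h$ and $h'$ differ there. Among the $m$ copies of $\lambda_{U,\mu}$, discard the following:

1. those that contain a changed location, of which there are at most $\delta$;
2. those into which a changed location points in $h'$, of which there are at most $b\delta$;
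3. those that point in $h$ to $\kappa'(\alpha)$ for some $\alpha\notin dom(\mu)$, of which there are at most $c\,|C_H|$.

The last bound holds because such a location is not a value of $\kappa$, so its in-degree in $h$ is at most $c$.

Assume that some copy survives, and let $X$ be its set of cells. These cells have the same contents in $h$ and $h'$, and they induce a forest in $t'$. By (3), the components of this forest are $(U,\mu)$-fragments. The restriction of $h$ to $X$ is a disjoint union of instances of them. It remains to count components and holes, which we do using connectivity.

The root of a component is either the root of $t'$, or is pointed to in $h'$ by its parent, which lies outside $X$. By (2), this parent is unchanged, so the pointer exists in $h$ as well. Its target is then a variable that occurs both inside and outside the copy. Such a variable is a parameter of the root of the copy or an argument of its hole. So there are at most $2b+1$ components.

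Each hole of a component is expanded in $t'$ by a node outside $X$ to which a cell of $X$ points, and distinct holes give distinct nodes. The locations outside $X$ to which $X$ points are values of outer variables of the copy or of constants of $G$. So there are at most $2b+|C_G|$ holes.

Thus $\lambda_{U,\mu}$ is $(U,\mu)$-covered, a contradiction. No copy survives, and therefore
$$
\delta\ \ge\ (m-c\,|C_H|)/(b+1).
$$
Since $h'$ was arbitrary and $D_{L(G),L(H)}$ is non-decreasing, $D_{L(G),L(H)}(n)=\Omega(n)$. ∎

**Proof of Lemma 7:** Fix a predicate $P$ of $G$, a set $U$ and a matching $\mu$. We express by one entailment that all loops at $P$ are $(U,\mu)$-covered.

For each predicate $Q$ of $G$, add a predicate $Q^P$. Its rules are obtained from those of $Q$, either by deleting one call to $P$ or by replacing one call $R(\mathbf y)$ with $R^P(\mathbf y)$. The unfoldings of $P^P$ are exactly the loops at $P$. The antecedent is $P^P(\mathbf u)$, for fresh constants $\mathbf u$.

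For each $Q\in U$ and $0\le j\le r$, introduce a predicate $Q^j$. Its rules come from the rules of $Q$ whose constants lie in $dom(\mu)$, renamed by $\mu$. Delete some calls, and give superscripts to the others, which must be calls to predicates of $U$. Require that the superscripts and the number of deleted calls add up to $j$. The unfoldings of $Q^j$ are the $(U,\mu)$-fragments with root predicate $Q$ and $j$ holes. The consequent is the disjunction of all formulae
$$
\exists\mathbf z_1\dots\mathbf z_q.\ Q_1^{j_1}(\mathbf z_1)*\dots*Q_q^{j_q}(\mathbf z_q),\qquad 1\le q\le r .
$$
To make tuple lengths uniform, pad all tuples with $nil$ and append a new constant that names the original length.

By definition, all loops at $P$ are covered exactly when their generic instances satisfy the consequent. Every model of the antecedent is the image of a generic instance under a map on locations that is injective on cells. Such maps preserve the consequent, because neither it nor its rules contain a disequality. So all loops at $P$ are covered exactly when the entailment is valid.

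The rules are progressing and connected, and have no pure part. Each rule and each disjunct has size $\mathrm{poly}(W)$, and the total size is $2^{\mathrm{poly}(W,\log s)}$. Theorem 1 decides the entailment within the stated time.

There are at most $2^s$ sets of predicates and $2^{\mathrm{poly}(W)}$ matchings. The realizable sets are found by a least fixpoint over pairs $(Q,V)$, stating that some fragment without holes, rooted at $Q$, uses exactly the predicates in $V$. This takes time $2^{\mathrm{poly}(s)}$. We can therefore check $(\ast)$ by enumeration. ∎

**Proof of Theorem 2:** Apply Lemma 1 to $\varphi$ and $\psi$, obtaining $G_0$ and $H_0$, and compute both hub numbers by Lemma 2. By closeness, it suffices to study $D_{L(G_0),L(H_0)}$.

Suppose that $hub(\varphi)>k$. By Lemma 2, for every $m$ there is a heap in $L(G_0)$ with $O(m)$ cells in which $k+1$ cells have in-degree at least $m$. In any heap of $L(H_0)$, one of these $k+1$ locations has in-degree at most a constant $c$. So at least $(m-c)/b$ cells must change, and the cost is $\Omega(n)$.

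Otherwise, apply Lemma 3 to both systems. The resulting thin systems have $k+1$ constants, rules of polynomial length, and size exponential in $|\varphi|+|\psi|+k$. Lemma 6 gives the dichotomy, and Lemma 7 the time bound. The upper bound $O(n)$ always holds. ∎

**Proof of Theorem 3:** We reduce from acceptance by an alternating Turing machine working in space $2^n$, with $n$ given in unary, which is 2EXPTIME-complete [3]. We may assume that every non-halting configuration has two successors, and that the tape is delimited by end markers that the head never visits. With the state attached to the scanned symbol, each inner symbol of successor $j\in\{1,2\}$ is a function $\tau_j$ of the three corresponding symbols of the current configuration.

A *block* is a path consisting of a node labeled $1$ or $2$, followed by $2^n$ nodes that spell a configuration. A *candidate* is a finite tree of blocks with the following properties.

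- The root block spells the initial configuration.
- An existential block has one child block.
- A universal block has two child blocks, labeled $1$ and $2$.
- The remaining blocks are accepting and have no children.

A labeled tree is *faulty* if some downward path has three consecutive tape symbols $a_1a_2a_3$ such that the node $2^n+1$ steps below $a_2$ is not labeled $\tau_j(a_1,a_2,a_3)$, where $j$ is the first block label met on the way. The machine accepts exactly when some candidate is not faulty.

Candidates and faulty trees are each recognized by a nondeterministic top-down automaton with polynomially many control states and an $(n+1)$-bit counter. The counter can be reset, incremented and compared with a constant. Such an automaton is a progressing, connected and established system of polynomial size. A node labeled $a$ is a cell $x\mapsto_a(y,z)$, in the notation of Section 4, with $nil$ for a missing child. The counter is held in parameters whose values are two distinct program variables, which are also passed along. An increment uses one rule for each position of the lowest zero bit.

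Let $\varphi$ and $\psi$ describe non-empty lists of specially labeled cells, each pointing to its own candidate or its own faulty tree, respectively. Both formulae have hub number $0$.

If the machine rejects, then $\varphi\models\psi$. If it accepts, consider a list of $m$ copies of a candidate that is not faulty. In any heap at distance less than $m$, one copy is unchanged together with its list cell, so this heap is not a model of $\psi$. Hence the cost is bounded exactly when the machine rejects. ∎

**Proof of Lemma 8:** Let $w$ have length $k$, and let $v_1,\dots,v_{k-1}$ be the inner nodes of $h$, with $v_0=v_k=null$.

*Upper bound.* Relabeling a smallest bucket by $\bot$ changes $m$ cells. It yields a comb with word in $\sigma(\gamma_\bot)$, which is a model of $\psi_{K,\sigma}$.

Alternatively, let $u=\gamma_1\cdots\gamma_j\in K$ and $w=w_1\cdots w_j$, with $w_i\in\sigma(\gamma_i)$. Each factor $w_i$ of length at least $2$ becomes a comb of its own once the second pointer of its last inner node is directed to its last bucket. A factor of length $1$ is already a bucket. Overwrite the $j-1$ nodes that separate the factors with the red nodes of a parse tree of $u$, in infix order. The infix order of all inner nodes is unchanged, so every fence is still correct. This changes at most $2j$ cells.

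*Lower bound.* Let $h'$ be a model of $\psi_{K,\sigma}$ with $d(h,h')<m$. Let it have $k'$ buckets and fences $v'_0,\dots,v'_{k'}$. For each $i\le k$, the $i$-th bucket of $h$ has an unchanged entry $e_i$. By its label, $e_i$ is an entry of $h'$ too.

We show by induction that $e_i$ lies in the $i$-th bucket of $h'$ and that $v'_i=v_i$. Suppose that $v'_{i-1}=v_{i-1}$, which holds for $i=1$. Then $i-1<k'$, because either $i=1$ or $v_{i-1}\ne null$. The left fences $v'_0,\dots,v'_{k'-1}$ are pairwise distinct, and the left fence of $e_i$ is $v'_{i-1}$. So $e_i$ lies in the $i$-th bucket, and its right fence gives $v'_i=v_i$.

Finally, $v'_k=null$ gives $k'=k$. Thus $h'$ has the same word and the same inner nodes as $h$. Since $w$ does not contain $\bot$, the red nodes of $h'$ parse some $u\in K$ with $w\in\sigma(u)$. There are at least $f(w)-1$ of them, and all of them are black in $h$. ∎

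**Proof of Theorem 4:** Let $M$ be deterministic, with states $0,\dots,p-1$, and started in state $0$ with empty counters. Halting of such machines is $\Sigma^0_1$-complete [12].

Encode a configuration $(q,i,j)$ by the number $p\,2^i3^j+q$. The residue of a code modulo $6p$ determines the state and both zero tests. So the next code is given by a partial function $next$ that, on each residue class, is either undefined or affine with rational coefficients. Let $c_0,c_1,\dots$ be the codes of the run, and let
$$
w_M=0^{c_0}1\,0^{c_1}1\cdots.
$$
This word is finite exactly when $M$ halts.

Let $\Sigma=\{0,1\}$, and let $Bad$ be the set of words that are not prefixes of $w_M$. A word is in $Bad$ exactly when one of the following occurs.

- Its initial run of zeros is longer than $c_0$, or is shorter and followed by $1$.
- A complete block $0^e1$ is followed by a run of zeros that is longer than $next(e)$, or is shorter and followed by $1$.
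- A complete block $0^e1$ with $next(e)$ undefined is followed by a letter.

A pushdown automaton can guess the block and its residue, and compare the two lengths. So $Bad$ is effectively context-free. Put
$$
\Gamma=\{0,1,\star\},\qquad \sigma(0)=\{0\},\quad \sigma(1)=\{1\},\quad \sigma(\star)=\Sigma^+,\qquad K=\Sigma^+\cup Bad\cdot\star .
$$
Let $\varphi=\varphi_\Sigma$ and $\psi_M=\psi_{K,\sigma}$. There are five labels, so six fields suffice.

If $M$ does not halt, then $f(w)\le|w|$ for all $w$, with equality on the prefixes of $w_M$. So $len(N)=N$, and (1) gives $D_{\varphi,\psi_M}(n)=\Theta(\sqrt n)$.

If $M$ halts, let $N=|w_M|+1$. Every word of length $N$ is in $Bad$. A loop-free program can follow the comb for at most $N$ inner nodes and read the letters of the buckets it meets. If $|w|\le N$, it chooses $u=w$. Otherwise it chooses the first $N$ letters of $w$, followed by $\star$. In both cases $u\in K$ and $w\in\sigma(u)$, and there are finitely many possible choices. For each of them, the program performs the second repair from the proof of Lemma 8, which here overwrites only nodes already visited, and then reassigns $root$.

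Membership of bounded repair in $\Sigma^0_1$ follows from Proposition 1. ∎

**Proof of Theorem 5:** *Polynomial rates.* Let $p=d-1$ and $\Sigma=\{1,\dots,p\}$. The letters greater than $i$ split a word $w$ into possibly empty *$i$-segments*. Let $g(w)$ be the least number of occurrences of $i$ in an $i$-segment, taken over all $i$ and all $i$-segments.

Use one letter of $\Gamma$ for each of the regular languages
$$
\Sigma^*\Sigma_{>i},\qquad \Sigma_{<i}^*\,i,\qquad \Sigma_{<i}^+,\qquad \Sigma_{>i}\Sigma^* .
$$
Let $K$ consist of the non-empty words that, for some $i$, list these four letters in this order, with any number of occurrences of the second and at most one of each of the others. Such a factorization of $w$ marks one $i$-segment, and uses the second letter once for each occurrence of $i$ in it. Hence $g(w)\le f(w)\le g(w)+3$.

If $g(w)\ge N$, then by induction every $i$-segment has at least $N^i$ letters, so $|w|\ge N^p$. Conversely, let $w_1$ consist of $N$ letters $1$, and let $w_{i+1}$ consist of $N+1$ copies of $w_i$ separated by the letter $i+1$. Then $g(w_p)=N$ and $|w_p|=(N+1)^p-1$. So $len(N)=\Theta(N^p)$, and (1) gives the rate $\Theta(n^{1/d})$.

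*Logarithmic rate.* Let $\Sigma=\{0,1,\#\}$. Write $w=x_0\#\cdots\#x_k$, and read each block $x_i$ as a binary number, least significant bit first. Say that $w$ has a *defect at $j\ge 1$* if one of the following holds.

- Some block has exactly $j-1$ bits.
- Bit $j$ of $x_0$ is $1$, or bit $j$ of $x_k$ is $0$.
- Two blocks $x_i$ and $x_{i+1}$ have at least $j$ bits, and bit $j$ of $x_{i+1}$ differs from bit $j$ of the number $x_i+1$.

Let $g(w)$ be the least such $j$. A defect at $j$ is certified by a factorization that spells out, letter by letter, the relevant $j-1$ or $j$ initial bits of one block or of two consecutive blocks. The rest of $w$ is covered by at most three factors, taken from
$$
\Sigma^*\#,\qquad \#\Sigma^*,\qquad \{0,1\}^*\#,\qquad \{0,1\}^+,\qquad \Sigma^+ .
$$
The set $K$ of these certificates is context-free, since the only non-regular requirement is that the two spelled-out parts have equal length. We have $g(w)-1\le f(w)\le2g(w)+3$.

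If $g(w)>N$, then all blocks have at least $N$ bits, and their lowest $N$ bits count modulo $2^N$, starting at $0$ and ending at $2^N-1$. So $|w|\ge2^N-1$. The increasing list of all $N$-bit numbers has $g(w)>N$ and length less than $(N+1)2^N$. Thus $len(N)=2^{\Theta(N)}$, and (1) gives the rate $\Theta(\log n)$. ∎
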